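# A SHORT PROOF OF MESH-INDEPENDENT CONVERGENCE OF GMRES FOR INTEGRAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campbell, Ipsen, Kelley, Meyer, and Xue studied GMRES for strongly convergent, collectively compact discretizations of a nonsingular equation $u-Ku=f$ with $K$ compact. For discrete scalar products compatible with the discretization, they showed that for each $\rho\in(0,1)$ the relative residuals on all sufficiently fine meshes are at most $M_1(\rho)\rho^l$ at step $l$. We give a short proof under the same hypotheses. It uses the powers of a single polynomial, chosen from $K$ and valid on every fine mesh, and needs no resolvent estimates, spectral projections, or information about the discrete eigenvalues. The constant depends only on $\rho$, $K$, and the compatibility constant of the scalar products. An example shows that the last dependence cannot be removed.

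**Key words.** GMRES, integral equations, collective compactness, mesh independence

**AMS(MOS) subject classifications.** 65F10, 65J10, 65R20

## 1. Introduction.

This paper gives a new proof of the main theorem of Campbell, Ipsen, Kelley, Meyer, and Xue [4]. That theorem explains why refining the discretization of a second-kind integral equation does not slow down GMRES [14]. Its bound is r-superlinear, holds for all right hand sides, and covers several choices of discrete scalar product. As in [4], all spaces are complex.

The proof in [4] builds a different residual polynomial on each mesh, with roots at the outlying eigenvalues of that mesh's matrix. It therefore needs two results from Anselone's approximation theory [1]: uniform resolvent bounds, and convergence of eigenvalues with their algebraic multiplicities. These are transferred to the matrices and then combined by means of spectral projections and a contour integral.

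We use the same polynomial on all fine meshes. A fixed polynomial passes to the limit by an elementary compactness argument, and its powers then control every GMRES step. The only results we quote are two textbook facts about the spectrum of a single operator.

### 1.1. GMRES.

Consider an equation $(I-T)u=f$ in a Hilbert space, with initial iterate $u_0$ and initial residual $r_0=f-(I-T)u_0$. The $l$th GMRES iterate has the smallest residual among the vectors in $u_0+\operatorname{span}(r_0,Tr_0,\dots,T^{l-1}r_0)$. It is convenient to write residual polynomials in terms of $T$ rather than $I-T$. The minimization property then reads

$$
\|r_l\|=\min\{\|p(T)r_0\| \;:\; \deg p\le l,\ p(1)=1\}. \tag{1.1}
$$

Superlinear convergence for one compact operator is well understood [3], [10], [12], and our Lemma 2.1 is known. It belongs to Halmos's theory of capacity [5] and Nevanlinna's theory of the optimal reduction factor [10]. We include its short proof, which starts from a polynomial of the kind used in [3], [4]. The use of powers of one polynomial is also standard. Kelley, Kevrekidis, and Qiao [7, Theorem 2.1] apply it when $T$ is a low-rank matrix plus a perturbation of small norm. That hypothesis does not describe the passage from $K$ to our matrices, which act on different spaces and whose quadrature operators need not converge in norm. Our contribution is to bridge this gap with the inequality in Lemma 2.2. The compactness argument behind that inequality is Anselone's [1].

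Other mesh-independent estimates are known. Moret's singular value bound [9] and its extension by Blechta [2] apply once one has uniform control of the discrete inverses and singular values; see Nguyen, Cools, and Le [11] for a recent treatment of Galerkin methods. Kelley and Xue [8] study GMRES for integral operators and their quadrature approximations. Plato and Vainikko [13] prove superlinear convergence for a class of finite dimensional approximations in Hilbert spaces, and Vainikko [15] gives residual estimates in a general framework of discrete convergence. Our account of [8], [13], [15] rests on their abstracts, and we have not compared their proofs with ours.

### 1.2. Motivating Example.

Let $\Omega\subset\mathbb R^m$ be compact with measure $|\Omega|>0$, and let $k$ be a nonzero continuous kernel. Take $H=L^2(\Omega)$, and $X=C(\Omega)$ with norm $|\Omega|^{1/2}\|\cdot\|_\infty$. Put

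$$
Ku(x)=\int_\Omega k(x,y)u(y)\,dy,
$$

and suppose that $I-K$ is nonsingular. Choose quadrature rules with distinct nodes $x_j^n$ and positive weights $w_j^n$ that are exact for constants and converge for continuous integrands. Define

$$
P_nu=\big(u(x_j^n)\big)_{j=1}^{N_n},\qquad S_nV(x)=\sum_{j=1}^{N_n}k(x,x_j^n)V_jw_j^n .
$$

The Nyström approximation of $K$ is $S_nP_n$, while the matrix given to GMRES is $I-P_nS_n$.

The assumption below is verified for this example in [4, § 1.3]. For the scalar product $\sum_jU_j\bar V_jw_j^n$ it holds with $C_1=|\Omega|\,\|k\|_\infty$. It also holds for the Euclidean scalar product scaled by $|\Omega|/N_n$, provided that $N_n\sum_j(w_j^n)^2$ is bounded.

### 1.3. Main Result.

The hypotheses are those of [4]. Our $S_n$ and $T_n$ are denoted there by $K_n^{SD}$ and $K_n^{FD}$.

**Assumption 1.1.**

1. *$X$ is a Banach space contained in a separable Hilbert space $H$, and $\|\cdot\|_H\le\|\cdot\|_X$.*
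2. *$K:H\to X$ is a compact linear operator, and $I-K$ is nonsingular.*
3. *The linear operators $K_n$ on $X$ satisfy $K_nv\to Kv$ in $X$ for each $v\in X$. The set $\bigcup_nK_nB$ is precompact in $X$, where $B$ is the closed unit ball of $X$.*
4. *$K_n=S_nP_n$, where $P_n:X\to\mathbb C^{N_n}$ and $S_n:\mathbb C^{N_n}\to X$ are linear and $P_n$ is onto.*
5. *Each $\mathbb C^{N_n}$ has a scalar product with norm $\|\cdot\|_n$, and there is $C_1>0$ such that, for all $n$, $v$, and $V$,*

$$
\|P_nv\|_n\le\|v\|_X,\qquad \|S_nV\|_X\le C_1\|V\|_n. \tag{1.2}
$$

Set $T_n=P_nS_n$. The fully discrete problem is

$$
(I-T_n)V=P_nf,\qquad f\in X. \tag{1.3}
$$

Let $r_l^n$ be the $l$th residual of GMRES for (1.3) in the norm $\|\cdot\|_n$.

**Theorem 1.1.** *Let Assumption 1.1 hold and let $\rho\in(0,1)$. There is $M_1(\rho)>0$, determined by $\rho$, the operator $K$ on $X$, and $C_1$, with the following property. For all sufficiently large $n$, the matrix $I-T_n$ is nonsingular and*

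$$
\|r_l^n\|_n\le M_1(\rho)\,\rho^l\,\|r_0^n\|_n \tag{1.4}
$$

*for every $l\ge0$, every right hand side, and every initial iterate.*

This is [4, Theorem 1.1] with the role of $C_1$ made explicit. The statement in [4] says that $M_1(\rho)$ depends only on $\rho$ and $K$, but the constant constructed there contains $C_1$, through the bound in [4, Lemma 2.1]. That phrase must be read with the discretization scheme held fixed, as the following example shows. The example is not used in the proof.

Let $H=X=\ell^2$ and $Ke_j=e_{j+1}/j$. Then $K$ is compact, and $I-K$ is nonsingular because $\|K^i\|=1/i!$. Let $P_n$ retain the first $n$ coordinates and let $S_nV=K(V_1,\dots,V_n,0,\dots)$. Fix an integer $L\ge1$ and define

$$
\|V\|_n^2=\sum_{j=1}^n\omega_j^2|V_j|^2,\qquad \omega_j=\min\{(j-1)!/L!,\,1\}.
$$

Since $K_nB\subset KB$ and $1/L!\le\omega_j\le1$, Assumption 1.1 holds with $C_1=L!$. Take $n>L$ and $r_0^n=e_1$. The vectors $T_n^ie_1=e_{i+1}/i!$, $0\le i\le L$, are orthogonal and have equal norms, so (1.1) gives $\|r_L^n\|_n=(L+1)^{-1/2}\|r_0^n\|_n$. Hence (1.4) forces $M_1(\rho)\ge\rho^{-L}(L+1)^{-1/2}$. This is unbounded in $L$, although $\rho$ and $K$ are fixed.

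For the quadrature scalar product of § 1.2, $C_1$ is determined by the kernel and its domain. In that case our constant does depend on $\rho$ and $K$ alone.

## 2. Proof of Theorem 1.1.

In § 2.1 we find a polynomial that is small at $K$ and show how to carry such a bound over to the matrices $T_n$. In § 2.2 we insert its powers in (1.1). Throughout, $\|\cdot\|$ is the operator norm on $X$, and $\|\cdot\|_n$ also denotes the induced matrix norm.

### 2.1. Consequences of Assumption 1.1.

We use two standard facts about a bounded operator $K$ on a complex Banach space, with spectrum $\sigma(K)$ [6, Chapters 7 and 8].

**(a)** If $K$ is compact and $\delta>0$, then $\sigma(K)$ has only finitely many points of modulus greater than $\delta$, and each of them is an eigenvalue.

**(b)** For every polynomial $s$, $\ \lim_{j\to\infty}\|s(K)^j\|^{1/j}=\max_{z\in\sigma(K)}|s(z)|$. This is the spectral radius formula together with the spectral mapping theorem for polynomials.

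By items 1 and 2 of Assumption 1.1, $K$ is compact as an operator on $X$, and $1$ is not an eigenvalue. From now on $\sigma(K)$ is its spectrum on $X$.

**Lemma 2.1.** *Let Assumption 1.1 hold, let $\rho\in(0,1)$, and let $\varepsilon>0$. There is a polynomial $q$ with $q(1)=1$ and $\|q(K)\|<\varepsilon\rho^{\deg q}$.*

*Proof.* By (a), the points of $\sigma(K)$ outside the disk $|z|\le\rho/2$ form a finite, possibly empty, list $\lambda_1,\dots,\lambda_m$ that does not contain $1$. Put

$$
s(z)=z^k\prod_{i=1}^m\frac{z-\lambda_i}{1-\lambda_i}.
$$

Then $s(1)=1$ and $s$ vanishes at each $\lambda_i$. On the disk, $|s|\le\gamma(\rho/2)^k$ with $\gamma$ independent of $k$. Fix $k\ge1$ so large that $\gamma2^{-k}<\rho^m$. Then

$$
\max_{z\in\sigma(K)}|s(z)|<\rho^{k+m}=\rho^{\deg s}.
$$

By (b), $\|s(K)^j\|/\rho^{j\deg s}\to0$ as $j\to\infty$. Take $q=s^j$ with $j$ large. □

The next lemma passes from $K$ to $T_n$ at the cost of two extra factors of $T_n$. One moves the estimate into $X$, and the other supplies compactness.

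**Lemma 2.2.** *Let Assumption 1.1 hold. For every polynomial $q$,*

$$
\limsup_{n\to\infty}\|T_n^2q(T_n)\|_n\le C_1^2\|q(K)\|.
$$

*Proof.* Regrouping $(P_nS_n)^{i+2}=P_n(S_nP_n)^{i+1}S_n$ for $i\ge0$ shows that

$$
T_n^2q(T_n)=P_n\,q(K_n)K_n\,S_n .
$$

Put $E_n=q(K_n)-q(K)$. By (1.2) we have $\|K_n\|\le C_1$, and

$$
\|T_n^2q(T_n)\|_n\le C_1\|q(K_n)K_n\|\le C_1^2\|q(K)\|+C_1\|E_nK_n\|.
$$

It remains to show that $\|E_nK_n\|\to0$. Sums and products of uniformly bounded, strongly convergent sequences of operators have the same two properties. Hence $c=\sup_n\|E_n\|$ is finite and $E_nv\to0$ for each $v\in X$. Given $\delta>0$, cover the precompact set $\bigcup_nK_nB$ by finitely many balls of radius $\delta$, with centers $v_1,\dots,v_J$. Then

$$
\|E_nK_n\|\le c\delta+\max_{1\le i\le J}\|E_nv_i\|_X .
$$

Let $n\to\infty$ and then $\delta\to0$. □

### 2.2. Completion of the Proof.

Take $q$ from Lemma 2.1 with $\varepsilon=\rho^2/C_1^2$, and set

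$$
p(z)=z^2q(z),\qquad d=\deg p .
$$

Then $p(1)=1$ and $C_1^2\|q(K)\|<\rho^d$. By Lemma 2.2, for all sufficiently large $n$,

$$
\|p(T_n)\|_n\le\rho^d<1. \tag{2.1}
$$

Fix such an $n$. If $T_nV=V$, then $p(T_n)V=V$, and (2.1) gives $V=0$. So $I-T_n$ is nonsingular.

Given $l\ge0$, let $i=\lfloor l/d\rfloor$, so that $l-d+1\le id\le l$. The polynomial $p^i$ is admissible in (1.1), and therefore

$$
\|r_l^n\|_n\le\|p(T_n)\|_n^{\,i}\,\|r_0^n\|_n\le\rho^{id}\|r_0^n\|_n\le\rho^{1-d}\rho^l\|r_0^n\|_n .
$$

This is (1.4) with $M_1(\rho)=\rho^{1-d}$. The degree $d$ was chosen from $\rho$, $K$, and $C_1$ alone. □

The same polynomial gives the companion estimate in [4] for the undiscretized equation. Enlarge $C_1$, if necessary, so that it bounds the norm of $K:H\to X$. Then for $u\in H$,

$$
\|p(K)u\|_H\le\|q(K)K^2u\|_X\le C_1^2\|q(K)\|\,\|u\|_H\le\rho^d\|u\|_H .
$$

Taking powers as before shows that GMRES for $(I-K)u=f$ in $H$ satisfies $\|r_l\|_H\le M_1(\rho)\rho^l\|r_0\|_H$, with the same constant as the discrete problems.
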